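# Unit Selection Bounds from Individual-Level Identities

Claude

*Autonomous unpublished manuscript*

## Abstract

In unit selection, a population is scored by its benefit function, the average payoff of selecting one of its members when the payoff depends on how that member would respond both with and without treatment. For binary treatment and outcome, Li and Pearl bounded this function using experimental and observational data. We give a shorter proof of their theorem, for every benefit vector. By consistency, their upper and lower bounds both hold with equality for a single individual, and the theorem follows by averaging. The same identities show that the bounds are tight when the data come from some model and confounding is unrestricted. They also give Li and Pearl's point formula under monotonicity or gain equality.

## 1 Introduction

A retailer would like to send a coupon only to customers who will buy with it and not without it. A physician would like to prescribe a drug only to patients who will recover with it and not without it. Neither can recognize such people directly, because each person reveals only one of the two responses. Li and Pearl [2019] expressed these tasks through a benefit function. Their main theorem bounds it by four expressions from below and four from above, assuming that treatment and outcome are binary.

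The difficult part of the theorem is to bound the fraction of compliers, also known as the probability of necessity and sufficiency (PNS). Tian and Pearl [2000] obtained the bounds on PNS by linear programming. Li and Pearl [2022a] proved their theorem analytically, through three lemmas on counterfactual probabilities. They later simplified the passage from PNS to the benefit function [Li and Pearl, 2022b, Lemma 7]. Dawid and Senn [2023] gave the most economical derivation of the PNS bounds that we know: they treat the naturally chosen treatment as a covariate and apply the bounds of Fréchet [1951] within each treatment group. Shu and Li [2026] also split the population by treatment, and prove sharp bounds for multivalued variables.

In this paper, we evaluate the bounds on one individual before computing any probability. For one individual, the last two entries in each list of four bounds merely repeat the first two, and both bounds are exact. Taking expectations then proves the theorem. The theorems below are known, and our contribution is this proof. It uses only consistency and the linearity and monotonicity of expectation.

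## 2 Preliminaries

Let $X\in\{x,x'\}$ be the treatment and $Y\in\{y,y'\}$ the outcome. Write $Y_x$ and $Y_{x'}$ for the outcomes under the two interventions. The symbol $y_x$ abbreviates the event $Y_x=y$, and $y'_x$, $y_{x'}$, $y'_{x'}$ are defined likewise. We assume *consistency*: $Y=Y_x$ when $X=x$, and $Y=Y_{x'}$ when $X=x'$.

Fix characteristics $z$ with $P(z)>0$. As in [Li and Pearl, 2019], they are unaffected by treatment, so that an experiment can measure $P(y_x|z)$ and $P(y_{x'}|z)$. The *data* are these two numbers and the observational distribution $P(X,Y|z)$.

A *model* is a joint distribution of $(X,Y_x,Y_{x'})$ given $z$, with $Y$ determined by consistency. Any such distribution is realized by a structural causal model: take the triple as the exogenous variable, let its first coordinate set the treatment, and let the treatment select one of the other two coordinates as the outcome. Thus confounding is unrestricted.

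An individual is a *complier* $(y_x,y'_{x'})$, an *always-taker* $(y_x,y_{x'})$, a *never-taker* $(y'_x,y'_{x'})$, or a *defier* $(y'_x,y_{x'})$. Given real payoffs $\beta,\gamma,\theta,\delta$ for these four response types, the benefit function is

$$
f=\beta P(y_x,y'_{x'}|z)+\gamma P(y_x,y_{x'}|z)+\theta P(y'_x,y'_{x'}|z)+\delta P(y'_x,y_{x'}|z).
$$

## 3 Main Results

Throughout, $X$ and $Y$ are binary and consistency holds. Following the compact notation of [Li and Pearl, 2022b], put

$$
\sigma=\beta-\gamma-\theta+\delta,\qquad W=(\gamma-\delta)P(y_x|z)+\delta P(y_{x'}|z)+\theta P(y'_{x'}|z),
$$

$$
L=\max\left\{\begin{array}{c}0\\ P(y_x|z)-P(y_{x'}|z)\\ P(y|z)-P(y_{x'}|z)\\ P(y_x|z)-P(y|z)\end{array}\right\},
$$

$$
U=\min\left\{\begin{array}{c}P(y_x|z)\\ P(y'_{x'}|z)\\ P(y,x|z)+P(y',x'|z)\\ P(y_x|z)-P(y_{x'}|z)+P(y,x'|z)+P(y',x|z)\end{array}\right\}.
$$

The first result is Theorem 1 of [Li and Pearl, 2019].

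**Theorem 1.** *For every model and all real $\beta,\gamma,\theta,\delta$,*

$$
\begin{aligned}
W+\sigma L\le f\le W+\sigma U&\qquad\text{if }\sigma\ge 0,\\
W+\sigma U\le f\le W+\sigma L&\qquad\text{if }\sigma\le 0.
\end{aligned}
$$

Multiplying out the entries of $L$ and $U$ gives the eight expressions that arise in [Li and Pearl, 2022a] on substituting its Equations (13)–(16) into its Equation (18).

The second result says that the bounds cannot be improved. For PNS, it is due to Tian and Pearl [2000].

**Theorem 2.** *Suppose that the data come from some model. With confounding unrestricted, every number between the bounds of Theorem 1, endpoints included, is the value of $f$ in a model with the same data.*

The third result is Theorem 4 of [Li and Pearl, 2019].

**Theorem 3.** *If $P(y'_x,y_{x'}|z)=0$ (monotonicity) or $\beta+\delta=\gamma+\theta$ (gain equality), then*

$$
f=(\beta-\theta)P(y_x|z)+(\gamma-\beta)P(y_{x'}|z)+\theta .
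$$

All three theorems are proved in the Appendix from a single lemma, with no appeal to earlier results.

## 4 Example

We illustrate tightness with the data of [Dawid and Senn, 2023, Example 4], suppressing $z$. The experiment gives $P(y_x)=0.49$ and $P(y_{x'})=0.21$. The observational study gives $P(x,y)=0.2$, $P(x,y')=0.5$, $P(x',y)=0.1$, and $P(x',y')=0.2$. Hence $L=0.28$ and $U=0.40$.

For the benefit vector $(1,-1,-1,-1)$ we have $\sigma=2$ and $W=-1$, so $-0.44\le f\le-0.20$. The following two models reproduce the data and attain the endpoints.

| Model | Group | Complier | Always-taker | Never-taker | Defier |
|---|---|---|---|---|---|
| $f=-0.44$ | $x$ | 0.09 | 0.11 | 0.50 | 0 |
| | $x'$ | 0.19 | 0.10 | 0.01 | 0 |
| $f=-0.20$ | $x$ | 0.20 | 0 | 0.39 | 0.11 |
| | $x'$ | 0.20 | 0.09 | 0 | 0.01 |

Each row lacks one response type. The proof of Theorem 2 shows why this forces equality in a bound.

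## 5 Discussion

The proof in [Li and Pearl, 2022a] derives the PNS bounds through separate chains of probability identities. It then relates compliers to defiers and bounds an auxiliary one-parameter family in two cases. Altogether it takes some forty displayed steps.

The shortest earlier route that we know combines [Dawid and Senn, 2023, Section 5] with the formula $f=W+\sigma\,\mathrm{PNS}$ of [Li and Pearl, 2022b]. It reaches the PNS bounds in three stages:

1. Solve for the causal effects within each treatment group, including counterfactual quantities such as $P(y_x|x')$.
2. Bound the free entry of a $2\times2$ table in each group.
3. Average the group bounds, and expand the resulting sums of absolute values into $L$ and $U$.

Our proof of Theorem 1 replaces these stages by the substitution of $Y=Y_x$ or $Y=Y_{x'}$ into $L$ and $U$ as they stand. It computes no group-specific probability and needs no recombination. The formula $f=W+\sigma\,\mathrm{PNS}$ is Li and Pearl's, and we reprove it by evaluating one expression at four points.

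The ingredients have precedents. Averaging pointwise inequalities is a classical device, and ours can be read as dual solutions of Tian and Pearl's linear program. Finkelstein and Shpitser [2020] derive other causal bounds from logical relations among counterfactual events. It is also known that stratification can only narrow the PNS bounds [Mueller et al., 2022], which Deja [2026] explains by convexity. Those stratification arguments take the validity of the bounds as given. Here we establish validity by checking the finest stratification, in which each stratum is one individual. We are not aware of an earlier proof in this form.

The exchange used for Theorem 2 is the standard variation of a $2\times2$ table with fixed margins. Applying it within treatment groups follows Dawid and Senn.

## 6 Conclusion

For binary treatment and outcome, the Li–Pearl bounds are averages of identities that hold for every individual. This observation proves the bounds. It also reduces their tightness, under unrestricted confounding, to removing one response type from each treatment group.

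## 7 Appendix

### 7.1 Proof of Theorem 1

Code $x$ and $y$ as $1$, and $x'$ and $y'$ as $0$. For each individual, let

$$
A=Y_x,\qquad B=Y_{x'},\qquad K=A(1-B),\qquad M=\mathbf 1\{X=Y\}.
$$

Thus $K$ is the indicator of being a complier. One lemma is needed.

**Lemma 4.** *For every individual,*

$$
\max\{0,\;A-B,\;Y-B,\;A-Y\}\;=\;K\;=\;\min\{A,\;1-B,\;M,\;A-B+1-M\}.
$$

*Proof.* Since $A,B\in\{0,1\}$, we have $\max\{0,A-B\}=K=\min\{A,1-B\}$. By consistency, $Y=M=A$ if $X=x$, while $Y=B$ and $M=1-B$ if $X=x'$. So the last two entries of each list repeat its first two:

$$
\begin{array}{c|cc|cc}
 & Y-B & A-Y & M & A-B+1-M\\ \hline
X=x & A-B & 0 & A & 1-B\\
X=x' & 0 & A-B & 1-B & A
\end{array}\tag{1}
$$

They therefore change neither the maximum nor the minimum. □

*Proof of Theorem 1.* Let $E$ denote expectation given $z$. The payoff of an individual is

$$
(\gamma-\delta)A+\delta B+\theta(1-B)+\sigma K,
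$$

because this expression equals $\beta,\gamma,\theta,\delta$ at $(A,B)=(1,0),(1,1),(0,0),(0,1)$, respectively. Hence

$$
f=W+\sigma E[K].\tag{2}
$$

We have $E[M]=P(y,x|z)+P(y',x'|z)$ and $E[1-M]=P(y,x'|z)+P(y',x|z)$. So the expectations of the eight entries in Lemma 4 are, in order, the entries of $L$ and $U$. By the lemma, $K$ is at least each of the first four entries and at most each of the last four. Taking expectations gives $L\le E[K]\le U$, and (2) completes the proof. □

### 7.2 Proof of Theorem 2

*Proof.* Start from a model that generates the data. Within one treatment group, replace a mass $\varepsilon$ of compliers and an equal mass of defiers by a mass $\varepsilon$ each of always-takers and never-takers. This exchange and its reverse preserve the distributions of $(X,A)$ and $(X,B)$. By consistency, they preserve the data. In what follows, equalities between random variables hold with probability one.

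In each group, make the exchange until the compliers or the defiers run out. Then $K=0$ throughout that group, or $K=A-B$ throughout it. By (1), the four entries of the maximum in Lemma 4 realize all four ways of assigning $0$ or $A-B$ to the two groups. One entry therefore equals $K$ in both groups. Its expectation is an entry of $L$, so $E[K]\le L$. Since $E[K]\ge L$ in every model, $E[K]=L$.

Now make the reverse exchange in each group until the always-takers or the never-takers run out. Then $K=A$ throughout that group, or $K=1-B$ throughout it. By (1), the entries of the minimum realize all four such assignments. The same argument gives $E[K]=U$.

Mixtures of these two models have the same data and give every value of $E[K]$ in $[L,U]$. The theorem follows from (2). □

### 7.3 Proof of Theorem 3

*Proof.* The equality $K=A-B$ fails only for defiers. So if there are no defiers, or if $\sigma=0$, then $\sigma E[K]=\sigma E[A-B]$. By (2),

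$$
f=W+\sigma\,[P(y_x|z)-P(y_{x'}|z)]=(\beta-\theta)P(y_x|z)+(\gamma-\beta)P(y_{x'}|z)+\theta .\qquad\square
$$
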